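# An improved Hoeffding's method: negative orthant dependence raises the tail of a sum by at most a logarithmic factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Using a weighted count of pivotal coordinates, this paper compares the tail of a sum of negatively upper orthant dependent random variables with the tail $p$, at the same threshold, of the corresponding independent sum. The former is at most $2048\,p\log(e/p)$, for arbitrary marginal distributions and every threshold. An example shows that a factor of order $\sqrt{\log(e/p)}$ is unavoidable. The optimal order is left open.

## 1 Introduction

Hoeffding's inequality [4] is a standard tool for bounding the tail of a sum, notably in statistics and in the analysis of randomized algorithms [2]. Its proof needs much less than independence. Throughout the paper, $Y_1,\dots,Y_n$ are independent real random variables, and $X_1,\dots,X_n$ satisfy, for some constant $M$,

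$$P(X_1>a_1,\dots,X_n>a_n)\le M\prod_{i=1}^nP(Y_i>a_i)\qquad\text{for all }a\in\mathbb R^n. \tag{1}$$

If $M=1$ and each $Y_i$ is distributed as $X_i$, the $X_i$ are called *negatively upper orthant dependent* [3]. Negatively associated variables [6] are a special case. Allowing $M>1$ gives the widely upper orthant dependent variables of [14]. We write $S=\sum_iX_i$ and first recall the classical argument in this setting.

**Theorem 1. (Hoeffding's Inequality)** *Suppose that Eq. (1) holds and $0\le Y_i\le1$. Let $\bar m=\frac1n\sum_i\mathrm EY_i$. Then for all real $t$ and $\lambda>0$,*

$$P(S>t)\le Me^{-\lambda t}\prod_{i=1}^n\mathrm Ee^{\lambda Y_i}\le Me^{-\lambda t}(1-\bar m+\bar me^\lambda)^n .$$

*Proof.* By taking limits, Eq. (1) extends to arbitrary upper half-lines, including the whole line. Every nonnegative nondecreasing function is a positive mixture of their indicators. Hence, for such functions $f_1,\dots,f_n$,

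$$\mathrm E\prod_{i=1}^nf_i(X_i)\le M\prod_{i=1}^n\mathrm Ef_i(Y_i). \tag{2}$$

Markov's inequality and Eq. (2) give the first bound. Convexity of $e^{\lambda x}$ and the arithmetic-geometric mean inequality give the second. □

Zheng [16] observed that the last step discards information about the individual summands, and recovered part of it through the variance of their means. This raises the question of how good the method becomes if nothing is discarded. Suppose that the full distributions and all instances of Eq. (2) may be used. How close can one come to the exact independent tail

$$p=P(Y_1+\dots+Y_n>t)\,?$$

Earlier results transfer particular kinds of bounds. Chernoff-type bounds under conditions like Eq. (1) appear in [5, 9]. Under the stronger assumption of negative association, Shao [11] compared expectations of convex functions of the two sums, which yields many classical inequalities [15]. Such bounds are close to $p$ when the independent sum has a regular tail [1, 12], but in general they can be trivial while $p$ is arbitrarily small.

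We prove that $P(S>t)\le 2048\,Mp\log(e/p)$, with no assumption of boundedness, moments or identical distribution. Thus every upper tail bound for the independent sum, however it was obtained, remains valid under Eq. (1) up to a logarithmic factor. We know of no earlier comparison of this kind for arbitrary marginals.

## 2 The comparison inequality

We use the following standard facts about random signs.

**Lemma 1.** *Let $\varepsilon_k$ be independent uniform signs, $D=\sum_k\varepsilon_kw_k$, and $\sigma^2=\sum_kw_k^2>0$. Then*

$$\mathrm E|D|\ge\frac{\sigma}{\sqrt3},\qquad P\Big(|D|>\frac\sigma2\Big)\ge\frac3{16},\qquad \mathrm Ee^{D^2/(8\sigma^2)}\le\frac2{\sqrt3}.$$

These follow from Khintchine's bound $\mathrm ED^{2k}\le(2k-1)!!\,\sigma^{2k}$, by Hölder's inequality, the Paley–Zygmund inequality and series expansion, respectively.

**Theorem 2. (Comparison Inequality)** *Suppose that Eq. (1) holds. Let $t\in\mathbb R$ and $p=P(Y_1+\dots+Y_n>t)$. Then*

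$$P(S>t)\le 256\,M\,p\,\min\{n,\ 8\log(e/p)\}, \tag{3}$$

*where the right side is $0$ if $p=0$.*

The proof repeatedly applies Markov's inequality and conditions on one coordinate being large. Conditioning on large coordinates also underlies [5, 10], and a coordinate-by-coordinate induction is used in Ling's proof of Samuels' conjecture [7]. The new ingredient is a quantity that does not increase under these steps and is comparable to the tail probability up to a logarithm.

Fix $t$. For $y,y'\in\mathbb R^n$, call the index $j$ *pivotal* if

$$y'_j+\sum_{k\ne j}y_k\le t<\sum_ky_k .$$

Put $h=\big(\sum_k(y'_k-y_k)_+^2\big)^{1/2}$ and

$$F_j(y,y')=\min\Big\{1,\frac{y_j-y'_j}{h}\Big\}\quad\text{if $j$ is pivotal},\qquad F_j(y,y')=0\quad\text{otherwise}.$$

The minimum is read as $1$ when $h=0$. Raising $y'$ cannot make an index pivotal, increase $y_j-y_j'$, or decrease $h$. Therefore **$F_j(y,y')$ is nonincreasing in $y'$**.

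Two lemmas collect what we need about $F_j$.

**Lemma 2.** *Let $Z=(Z_1,\dots,Z_n)$ have independent coordinates with finitely many values, let $Z'$ be an independent copy, and let $q=P(\sum_iZ_i>t)$.*

*(a) We have*

$$\frac{q(1-q)}{\sqrt3}\le\sum_j\mathrm EF_j(Z,Z')\le q\min\{n,\ 8\log(e/q)\}.$$

*(b) Suppose that $q\le\frac1{16}$, and that $b$ is a value of $Z_j$ with $P(b+\sum_{k\ne j}Z_k>t)\ge\frac{15}{16}$. Then $\mathrm E[F_j(Z,Z')\mid Z_j=b]\ge\frac1{16}$.*

*Proof.* (a) Condition on the unordered pairs $\{Z_k,Z'_k\}$, and write $\mathrm E_\varepsilon$ for the conditional expectation. Then $Z_k-Z'_k=\varepsilon_kw_k$, with fixed $w_k\ge0$ and independent uniform signs $\varepsilon_k$. Indices with $w_k=0$ are never pivotal and are omitted. If no index remains, the conditional estimates below are trivial.

Let $A$ be the increasing set of sign vectors for which $\sum_kZ_k>t$, and let $\varepsilon^j$ denote $\varepsilon$ with its $j$th sign reversed. We have $h(\varepsilon)^2=\sum_{k:\,\varepsilon_k=-1}w_k^2$. With $\gamma_j(\varepsilon)=\min\{1,w_j/h(\varepsilon)\}$,

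$$F_j=\mathbf 1\{\varepsilon_j=1\}\,\gamma_j(\varepsilon)\,\big[\mathbf 1_A(\varepsilon)-\mathbf 1_A(\varepsilon^j)\big]. \tag{4}$$

*Lower bound.* Let $D=\sum_k\varepsilon_kw_k$ and $\sigma^2=\sum_kw_k^2$. Since $\gamma_j\ge w_j/\sigma$, Eq. (4) gives

$$\sum_j\mathrm E_\varepsilon F_j\ge\frac1\sigma\,\mathrm E_\varepsilon[D\mathbf 1_A].$$

The event that both $\sum_kZ_k$ and $\sum_kZ_k'$ exceed $t$ is invariant under $\varepsilon\mapsto-\varepsilon$, so it contributes $0$ to the right side. The rest of $A$ is $B=\{\sum_kZ_k>t\ge\sum_kZ'_k\}$. This is the event that $D$ lies in a certain upper half-line contained in $(0,\infty)$. If $B$ is nonempty, Lemma 1 gives

$$\mathrm E_\varepsilon[D\mid B]\ge\mathrm E_\varepsilon[D\mid D>0]\ge\mathrm E_\varepsilon|D|\ge\sigma/\sqrt3 .$$

Averaging over the pairs and using $P(B)=q(1-q)$ proves the lower bound.

*Upper bound.* The bound $nq$ follows from $F_j\le\mathbf 1_A$. In particular we may assume $q>0$.

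In the subtracted term of Eq. (4), change variables from $\varepsilon$ to $\varepsilon^j$. If $\varepsilon_j=-1$, then $h(\varepsilon^j)\le h(\varepsilon)$, so $\gamma_j(\varepsilon^j)\ge\gamma_j(\varepsilon)$. Consequently

$$\sum_j\mathrm E_\varepsilon F_j\le\mathrm E_\varepsilon[T\mathbf 1_A],\qquad T=\sum_j\varepsilon_j\gamma_j(\varepsilon). \tag{5}$$

We claim that $\mathrm E_\varepsilon e^{T/8}\le e$.

Order the weights so that $w_1\ge w_2\ge\cdots$, and condition on the number $K$ of initial plus signs. If all signs are plus, then $T=K$. Otherwise put

$$J=K+1,\qquad \tau^2=\sum_{k\ge J}w_k^2,\qquad D_1=\sum_{k>J}\varepsilon_kw_k .$$

The signs after position $J$ are still independent and uniform. Since $h\ge w_J$, we have $\gamma_k=w_k/h$ for $k\ge J$. Thus

$$T\le K+\frac{D_1}{h}\le K+\frac12\Big(\frac{D_1^2}{\tau^2}+\frac{\tau^2}{h^2}\Big). \tag{6}$$

Given $K$, the variable $h^2$ has mean at least $\tau^2/2$. It equals $w_J^2$ plus independent terms with values in $[0,w_k^2]$, and $\sum_{k>J}w_k^4\le w_J^2\tau^2$. Hoeffding's inequality for unequal ranges [4, Theorem 2] gives

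$$P(h^2\le\tau^2/4\mid K)\le\exp\Big(-\frac{2(\tau^2/4)^2}{w_J^2\tau^2}\Big)=e^{-\tau^2/(8w_J^2)} .$$

Since $h\ge w_J$ always holds, it follows that $\mathrm E_\varepsilon[e^{\tau^2/(8h^2)}\mid K]\le e^{1/2}+1$. By Eq. (6), the Cauchy–Schwarz inequality and Lemma 1,

$$\mathrm E_\varepsilon[e^{T/8}\mid K]\le e^{K/8}\Big(\frac2{\sqrt3}\,(e^{1/2}+1)\Big)^{1/2}\le2e^{K/8}.$$

As $P(K\ge k)\le2^{-k}$, we obtain $\mathrm E_\varepsilon e^{T/8}\le2/(2-e^{1/8})<e$, which is the claim.

Now remove the conditioning on the pairs. By Jensen's inequality,

$$\mathrm E\Big[T\,\Big|\,\sum_kZ_k>t\Big]\le8\log\frac{\mathrm Ee^{T/8}}{q}\le8\log\frac eq .$$

Together with Eq. (5), this proves the upper bound.

(b) Fix $Z_j=b$. The probability that $j$ is pivotal is at least $\frac{15}{16}-q\ge\frac78$. Condition further on $Z_j'$ and on the unordered pairs with $k\ne j$, and let $\pi$ be the conditional probability that $j$ is pivotal. Markov's inequality for $1-\pi$ gives $P(\pi>\frac{13}{16})\ge\frac13$.

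Suppose that $\pi>\frac{13}{16}$. Put

$$v=b-Z_j'>0,\qquad D=\sum_{k\ne j}\varepsilon_kw_k,\qquad \sigma^2=\sum_{k\ne j}w_k^2 .$$

The sum $\sum_{k\ne j}Z_k$ equals a constant plus $D/2$. Hence $j$ is pivotal exactly when $D$ lies in a certain interval of length $2v$. This interval contains $0$, because $D$ is symmetric and $\pi>\frac12$. Thus $P(|D|\le2v)>\frac{13}{16}$, and Lemma 1 forces $v\ge\sigma/4\ge h/4$. So $F_j\ge\frac14$ whenever $j$ is pivotal. It follows that

$$\mathrm E[F_j\mid Z_j=b]\ge\frac13\cdot\frac{13}{16}\cdot\frac14>\frac1{16}.\qquad\square$$

For the next lemma, assume that each $Y_i$ has finitely many values. Let $x_i:(0,1]\to\mathbb R$ be its nonincreasing quantile function, characterized by

$$x_i(u)>b\iff u\le P(Y_i>b). \tag{7}$$

For $u\in(0,1]^n$, write $x(u)=(x_1(u_1),\dots,x_n(u_n))$.

For $s\in(0,1]^n$, let $Q_s=\prod_i(0,s_i]$, let $|Q_s|$ be its volume, and let $U^s$ be uniform on $Q_s$. For $b\ge x_i(s_i)$, let $s[i,b]$ be obtained from $s$ by replacing $s_i$ with $P(Y_i>b)$. By Eq. (7), the new coordinate is strictly smaller than $s_i$, and

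$$Q_{s[i,b]}=\{u\in Q_s:\ x_i(u_i)>b\}.$$

**Lemma 3.** *Fix $j$ and a bounded measurable function $\rho\ge0$. Define*

$$W(s)=\int_{Q_s}\rho(u)\,\mathrm EF_j\big(x(u),x(U^s)\big)\,du,$$

*with $W(s)=0$ if some $s_i=0$. Then for $s\in(0,1]^n$ and $a_i=x_i(s_i)$,*

$$\sum_{i=1}^n\int_{a_i}^\infty W(s[i,b])\,db\le\Big(t-\sum_{i=1}^na_i\Big)W(s). \tag{8}$$

*Proof.* When $Q_{s[i,b]}$ is nonempty, construct $U^{s[i,b]}$ from $U^s$ by scaling down its $i$th coordinate. Put $Z'=x(U^s)$ and $Z^{i,b}=x(U^{s[i,b]})$. Then $Z^{i,b}\ge Z'$ and $Z^{i,b}_i>b$.

Fix $u\in Q_s$ and let $y=x(u)$. The point $u$ belongs to $Q_{s[i,b]}$ exactly when $b<y_i$. So it suffices to prove

$$\sum_i\int_{a_i}^{y_i}F_j(y,Z^{i,b})\,db\le\Big(t-\sum_ia_i\Big)F_j(y,Z').$$

Every integrand is at most $F_j(y,Z')$, by monotonicity. We may therefore assume $F_j(y,Z')>0$, which implies $t-\sum_{k\ne j}y_k\ge Z'_j\ge a_j$.

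For $i=j$, the integrand vanishes once $b\ge t-\sum_{k\ne j}y_k$, because $j$ is then no longer pivotal. Hence the total length on which the integrands are nonzero is at most

$$\sum_{i\ne j}(y_i-a_i)+\Big(t-\sum_{k\ne j}y_k-a_j\Big)=t-\sum_ia_i .\qquad\square$$

*Proof.* **[Proof of Theorem 2]**

*Step 1: reduction to finitely many values.* Choose nondecreasing functions $\varphi_k$ with finite range such that $\varphi_k(x)\to x$ for every $x$. By Eq. (2), the variables $\varphi_k(X_i)$ and $\varphi_k(Y_i)$ satisfy Eq. (1). For $t'>t$,

$$P(S>t')\le\liminf_kP\Big(\sum_i\varphi_k(X_i)>t'\Big),\qquad\limsup_kP\Big(\sum_i\varphi_k(Y_i)>t'\Big)\le p .$$

The right side of Eq. (3) is continuous and nondecreasing in $p$. Letting $t'\downarrow t$, we see that it suffices to treat variables with finitely many values.

In that case, Eq. (2) shows that $X_i$ is almost surely at most the largest value of $Y_i$. Round $X_i$ up to the nearest value of $Y_i$. This map is nondecreasing and leaves $Y_i$ unchanged, so Eq. (2) is preserved, and $S$ does not decrease. Finally, increase $t$ slightly if necessary, without changing either tail event, so that $t$ is not a possible value of $\sum_iY_i$.

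*Step 2: passage to the unit cube.* Given $X$, choose $V_1,\dots,V_n$ independently, with $V_i$ uniform on the interval $\{u:x_i(u)=X_i\}$. Then $P(V_i\le s_i\mid X)=f_i(X_i)$, where $f_i$ is nonnegative and nondecreasing, and $\mathrm Ef_i(Y_i)=s_i$. Let $\mu$ be the law of $V$ divided by $M$. By Eq. (2),

$$\mu(Q_s)\le|Q_s|\qquad\text{for all }s\in(0,1]^n. \tag{9}$$

With $H=\{u:\sum_ix_i(u_i)>t\}$, we have $P(S>t)=M\mu(H)$.

*Step 3: the induction.* Fix a positive integer $L$. A *state* is a pair $(s,c)$ in which each $s_i$ is a nonzero number of the form $P(Y_i>b)$ and each $c_i\in\{2^{-L},\dots,\frac12,1\}$. There are finitely many states. Define

$$q(s)=P(U^s\in H),\qquad g_j(b)=P\Big(b+\sum_{k\ne j}x_k(U^s_k)>t\Big),$$

$$m(s,c)=\mu\Big(H\cap\prod_i(c_i,s_i]\Big),$$

$$\Omega(s,c)=\sum_j\int_{Q_s}\big(1+\mathbf 1\{u_j>c_j/4\}\big)\,\mathrm EF_j\big(x(u),x(U^s)\big)\,du .$$

The function $g_j$ is nondecreasing, and depends on $s$ only through the $s_k$ with $k\ne j$. We claim that

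$$m(s,c)\le128\,\Omega(s,c)\qquad\text{whenever }q(s)\le\tfrac{31}{32}. \tag{10}$$

By induction, we may assume the claim for the states obtained by decreasing one $s_i$ or increasing one $c_i$. We may also assume that $c_i<s_i$ for all $i$, since otherwise $m(s,c)=0$. Lemma 2 will be applied to $Z=x(U^s)$. There are three cases.

1. Suppose that $q(s)\ge\frac1{16}$. Then $q(s)(1-q(s))\ge\frac{31}{1024}$. By Lemma 2(a) and Eq. (9),
$$128\,\Omega(s,c)\ge\frac{128\cdot31}{1024\sqrt3}\,|Q_s|\ge|Q_s|\ge m(s,c).$$

2. Suppose that $q(s)<\frac1{16}$ and that $g_j(x_j(c_j/2))\ge\frac{15}{16}$ for some $j$. Let $c'$ be obtained from $c$ by doubling $c_j$. The points removed from the box have $u_j\le\min\{2c_j,s_j\}$, so Eq. (9) gives
$$m(s,c)\le m(s,c')+\frac{2c_j}{s_j}\,|Q_s|.$$
Lemma 2(b) applies to $b=x_j(u_j)$ for every $u_j\in(c_j/4,c_j/2]$. Hence
$$\Omega(s,c)-\Omega(s,c')\ge\frac1{16}\cdot\frac{c_j}{4s_j}\,|Q_s|.$$
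These two inequalities and the claim for $(s,c')$ give Eq. (10).

3. Suppose that $q(s)<\frac1{16}$ and that $g_i(x_i(c_i/2))<\frac{15}{16}$ for all $i$. Let $a_i=x_i(s_i)$ and $\Delta=t-\sum_ia_i$. Since $q(s)<1$ and $t$ is not a possible value of the sum, $\Delta>0$. On $H\cap Q_s$,
$$\Delta<\sum_i\big(x_i(u_i)-a_i\big)=\sum_i\int_{a_i}^\infty\mathbf 1\{x_i(u_i)>b\}\,db .$$
Integrating with respect to $\mu$ over $H\cap\prod_i(c_i,s_i]$ yields
$$\Delta\,m(s,c)\le\sum_i\int_{a_i}^\infty m(s[i,b],c)\,db. \tag{11}$$
The integrand vanishes unless $r=P(Y_i>b)$ exceeds $c_i$. If $r>c_i$, then $g_i(x_i(u))<\frac{15}{16}$ on at least half of $(0,r]$, and so
$$q(s[i,b])=\frac1r\int_0^rg_i(x_i(u))\,du\le\frac{31}{32}.$$
Thus the induction hypothesis applies to every nonzero term in Eq. (11). Applying Lemma 3 to each summand of $\Omega$, we get
$$\Delta\,m(s,c)\le128\sum_i\int_{a_i}^\infty\Omega(s[i,b],c)\,db\le128\,\Delta\,\Omega(s,c).$$
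Dividing by $\Delta$ gives Eq. (10).

*Step 4: conclusion.* If $p>\frac{31}{32}$, then Eq. (3) follows from $\mu(H)\le1$. Otherwise take $s=(1,\dots,1)$ and $c_i=2^{-L}$ for all $i$. By Eqs. (9) and (10) and Lemma 2(a),

$$\mu(H)\le n2^{-L}+m(s,c)\le n2^{-L}+256\,p\min\{n,\ 8\log(e/p)\}.$$

Letting $L\to\infty$ completes the proof. □

**Remark 1.** Theorem 2 has a dual form which answers the question raised in Section 1. Let the $Y_i$ have finitely many values, and let $G$ be the product of their supports. Then there are weights $\alpha_a\ge0$, $a\in G$, such that

$$\mathbf 1\Big\{\sum_iy_i>t\Big\}\le\sum_{a\in G}\alpha_a\prod_i\mathbf 1\{y_i\ge a_i\}\quad(y\in G),\qquad\sum_{a\in G}\alpha_a\prod_iP(Y_i\ge a_i)\le2048\,p\log\frac ep .$$

Indeed, by linear programming duality, the least possible value of the last sum is the largest mass of a measure $\nu$ on $\{y\in G:\sum_iy_i>t\}$ satisfying $\nu\{y\ge a\}\le\prod_iP(Y_i\ge a_i)$ for all $a\in G$. If $\nu\ne0$, apply Theorem 2 to the law $\nu/\nu(G)$ with $M=1/\nu(G)$.

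Thus Hoeffding's method comes within a logarithmic factor of the exact tail, once the single product $\prod_ie^{\lambda y_i}$ is replaced by a positive combination of products of nondecreasing functions. For Bernoulli variables, such combinations are the fractional covers of Talagrand [13].

**Remark 2.** The averaging step of Theorem 1 also has a counterpart for tails. Let $X_1,\dots,X_n\ge0$ be negatively upper orthant dependent. Let $z$ be the probability that a sum of a Poisson($n$) number of independent variables, each having the average of the laws of the $X_i$, exceeds $t$. Then

$$P(S>t)\le2^{22}\,z\log^2(e/z). \tag{12}$$

To see this, let $J_i$ be uniform on $\{1,\dots,k\}$ and let $Y_{ij}$ be distributed as $X_i$, all independent. The variables $\mathbf 1\{J_i=j\}Y_{ij}$ are negatively upper orthant dependent, because the rows are independent and each row has at most one nonzero entry. Their sum is distributed as a sum of independent copies of the $X_i$, whose tail is $p$. The sum of their independent copies converges in total variation, as $k\to\infty$, to the Poisson sum above.

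Theorem 2 therefore gives $p\le2048\,z\log(e/z)$. A second application, now to the $X_i$, gives Eq. (12). The comparison with $n$ copies of the average law, at a rescaled threshold, is due to Montgomery-Smith and Pruss [8].

## 3 Examples and Comparisons

We first compare Theorem 2 with bounds based on convex functions of the sum. Let $B_1,B_2$ be independent Bernoulli($\eta$) variables, and take $Y_1=B_1/\eta$ and $Y_2=B_2$. For $0\le t<1$ we have $p\le2\eta$. However, $\mathrm E(Y_1+Y_2)>1$. By Jensen's inequality, every nondecreasing convex $\varphi$ with $\varphi(1)\ge1$ has $\mathrm E\varphi(Y_1+Y_2)\ge1$. So exponential and convex comparison, applied directly, give only the trivial bound, while Eq. (3) has the correct order $\eta$.

Theorem 2 also transfers large deviation upper bounds at every speed. For any sequence of arrays and thresholds with $M$ bounded and $0<p\to0$, it gives

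$$\log P(S>t)\le(1+o(1))\log p .$$

We next show that the logarithm in Theorem 2 cannot be replaced by a constant.

**Proposition 1.** *There are exchangeable, negatively upper orthant dependent Bernoulli variables and thresholds $t$ for which the independent tail $p$ is arbitrarily small and*

$$P(S>t)\ge p\sqrt{\log(e/p)} .$$

*Proof.* Let $r$ be a large integer, and put

$$B=\frac{(2r)!}{r!\,r^r}\sim\sqrt2\,\Big(\frac4e\Big)^r,\qquad\delta=\frac1{2B},\qquad\lambda=r(1+\delta).$$

Let $S=2r$ with probability $\delta$, and $S=r$ otherwise. Given $S$, let $X_1,\dots,X_n$ be the indicators of a uniformly chosen subset of $\{1,\dots,n\}$ of size $S$. Each $X_i$ has mean $\lambda/n$.

Write $(k)_j=k(k-1)\cdots(k-j+1)$. Any $j$ specified variables all equal $1$ with probability $\mathrm E(S)_j/(n)_j$. We have $(2r)_j/r^j\le\min\{2^j,B\}$ and $(r)_j/r^j\le e^{-j(j-1)/(2r)}$. Hence

$$\frac{\mathrm E(S)_j}{r^j}\le\begin{cases}\delta\,4^{\sqrt r}+e^{-1/r},&2\le j<2\sqrt r,\\[2pt]\frac12+e^{-1},&j\ge2\sqrt r .\end{cases}$$

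Both bounds are strictly less than $1$ for large $r$. Also $\mathrm E(S)_j=0$ for $j>2r$, and $(n)_j/n^j\to1$ for fixed $j$. So for all sufficiently large $n$, we have $\mathrm E(S)_j/(n)_j\le(\lambda/n)^j$ for every $j\le n$. This is negative upper orthant dependence.

Take $t=2r-1$, so that $P(S>t)=\delta$. As $n\to\infty$, the independent tail tends to the probability $p_r$ that a Poisson($\lambda$) variable is at least $2r$. Since $r\delta\to0$, Stirling's formula gives

$$p_r\sim\frac{2e^{-r}r^{2r}}{(2r)!}\sim\frac{4\delta}{\sqrt{2\pi r}},\qquad\log\frac e{p_r}\sim r\log\frac4e .$$

Therefore

$$\frac{\delta}{p_r\sqrt{\log(e/p_r)}}\longrightarrow\frac14\sqrt{\frac{2\pi}{\log(4/e)}}=1.008\ldots$$

Choosing first $r$ and then $n$ large proves the proposition. □

## 4 Conclusions

The product inequality behind Hoeffding's proof controls the upper tail of a sum by $O(p\log(e/p))$, where $p$ is the exact independent tail, whatever the marginals and the threshold. Proposition 1 shows that the worst-case loss, uniformly in $n$, lies between the orders $\sqrt{\log(e/p)}$ and $\log(e/p)$. We have not closed this gap, and we have not optimized the numerical constants. We also do not know whether the logarithm can be removed for negatively associated variables with arbitrary marginals.
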